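\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\prj}{\mathrm{prj}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Gradient methods under restricted conditions:\\
one inequality for the rates and their converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Yin showed that gradient methods keep their classical complexities when smoothness and strong convexity are assumed only along special segments, and that their secant inequality is necessary for linear convergence. We give a short, self-contained proof of these results with constants at least as good as theirs. If $x^+$ is the gradient step from $x$, $p$ is the minimizer nearest to $x$, and $r$ is the distance to the set of minimizers, then
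\[
r(x^+)^2\le\ip{x-p}{x^+-p}\le r(x)\,r(x^+).
\]
The left half gives all three of their theorems on the rate of ordinary gradient descent. The right half gives the converse, with a sharp constant and without assuming a unique minimizer. For the accelerated method we use the classical potential, and we justify restarts by a single tangent inequality.
\end{abstract}

\section{Introduction}
A gradient method visits very little of the space on which its objective is defined, so one expects its analysis to need much less than global bounds on curvature. Consider
\begin{equation}\label{opt}
f^*:=\min_{x\in\RR^n}f(x),
\end{equation}
with $f$ convex and differentiable and with a nonempty set $\cX^*$ of minimizers. This set is closed and convex. We subtract a constant so that $f^*=0$, and we leave aside the trivial case $f\equiv0$. Ordinary gradient descent with stepsize $h>0$ is
\begin{equation}\label{gd}
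x^{(k+1)}=x^{(k)}-h\nabla f(x^{(k)}).
\end{equation}
When $\nabla f$ is $L$-Lipschitz, it needs $O(L/\epsilon)$ iterations to reach accuracy $\epsilon$, and Nesterov's accelerated method needs $O(\sqrt{L/\epsilon})$. Strong convexity with modulus $\mu$ lowers these counts to $O(\frac L\mu\log\frac1\epsilon)$ and $O(\sqrt{L/\mu}\log\frac1\epsilon)$ \cite{N83,N04}.

The main result of Zhang and Yin \cite[Section 3, Theorems 4--8]{ZY} is that $L$ and $\mu$ can be replaced in all four bounds by constants $R$ and $\nu$ measured along special segments. It includes a converse: if the minimizer is unique and every step of \eqref{gd} contracts the distance to it by a fixed factor, then a positive $\nu$ exists.

\subsection{Contributions}
We prove all of these statements from the definitions, using only calculus and the basic inequalities for convex functions and projections.

For ordinary gradient descent, the proofs in \cite{ZY} use a nonlinear recursion for the sublinear rate, a family of inequalities optimized over two parameters for the linear rate, and the cocoercivity theorem for a better linear rate under global smoothness. Zhang \cite[Section 3]{Z} later shortened the globally smooth case, keeping the parametrized family and the cocoercivity theorem. We use none of these tools. One four-step chain (Lemma \ref{lem:chain}) gives each of the three rates, and the converse, by a substitution. For the restarted method, a tangent inequality at a midpoint replaces the integration of the secant inequality in \cite[Lemma 3]{ZY} and \cite[Theorem 3]{NNG}.

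The shorter argument also proves more. The factor $1-\nu/R$, which \cite{ZY} obtains under global smoothness, holds under the restricted condition. The converse holds for an arbitrary solution set. We also supply a step that is missing in \cite{ZY}; see Example \ref{ex:gap}.

The saving lies in replacing separate arguments by one. The contraction for $h=1/(2R)$, taken alone, already follows in a few lines by expanding a square. The potential used for acceleration is classical, and we claim no novelty for it.

\subsection{Outline of the paper}
Section \ref{sec:cond} recalls the restricted conditions, relates them to later work, and proves two lemmas. Section \ref{sec:main} deduces the convergence theorems, and Section \ref{sec:concl} records what the proofs have used.

\section{Weakened conditions}\label{sec:cond}
Let $x_\prj$ be the point of $\cX^*$ nearest to $x$. Among points of $\cX^*$ it is characterized by
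\begin{equation}\label{proj}
\ip{x-x_\prj}{q-x_\prj}\le0\qquad\text{for all }q\in\cX^*.
\end{equation}
We write
\[
r(x)=\|x-x_\prj\|,\qquad s(x)=\ip{\nabla f(x)}{x-x_\prj},\qquad x^+=x-h\nabla f(x).
\]
The following definitions are due to \cite{ZY}.

\begin{definition}[Restricted Lipschitz gradient]
Let $R>0$. We say that $f$ is RLG$(R)$ if, for every $z\in\RR^n$, the map $\nabla f$ is $R$-Lipschitz on the segment from $z$ to $z-\nabla f(z)/R$.
\end{definition}

\begin{definition}[Restricted secant inequality]
Let $\nu>0$. We say that $f$ is RSI$(\nu)$ if $s(x)\ge\nu\,r(x)^2$ for every $x\in\RR^n$. A convex function with a minimizer and this property is called restricted strongly convex, or RSC$(\nu)$.
\end{definition}

\begin{definition}[Function classes]
The class $\cL_R$ consists of the convex RLG$(R)$ functions. The class $\cR_{R,\nu}$ consists of those that are also RSC$(\nu)$.
\end{definition}

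A convex function with an $L$-Lipschitz gradient belongs to $\cL_L$, so it needs no separate treatment below.

Two later papers are closest to our treatment of sufficiency. Guille-Escuret, Goujaud, Girotti and Mitliagkas \cite{GGGM} catalogue the implications among weakenings of smoothness, including the two bounds in \eqref{size} below. From the first of these bounds, RSI and star-convexity they obtain the factor $1-\nu/(2R)$. Goujaud, Taylor and Dieuleveut \cite[Theorems 2.1 and 2.6]{GTD} combine convexity with the second bound and obtain a sublinear rate by telescoping. The left half of Lemma \ref{lem:chain} can also be assembled from their inequalities and \eqref{size}. Our test point $x_\prj+h\nabla f(x)$ comes from this line of argument and from the usual proof of cocoercivity. Differentiating $\sqrt f$, as we do in Lemma \ref{lem:size}, is a standard device for {\L}ojasiewicz inequalities.

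On the side of necessity, Necoara, Nesterov and Glineur \cite[Theorem 5]{NNG} and Zhang \cite[Proposition 1]{Z} allow several minimizers, but they assume a globally Lipschitz gradient and restrict the stepsize. Alimisis \cite{A} proves a related converse for smooth functions. The right half of Lemma \ref{lem:chain} needs no Lipschitz condition and holds for every stepsize.

\subsection{Properties}
The RLG condition is used only in the first lemma.

\begin{lemma}\label{lem:size}
Let $f\in\cL_R$ and $0<h\le1/R$. For every $x\in\RR^n$,
\begin{gather}
f(x^+)\le f(x)-\frac h2\|\nabla f(x)\|^2,\label{descent}\\
\frac1{2R}\|\nabla f(x)\|^2\le f(x)\le\frac R2\,r(x)^2.\label{size}
\end{gather}
\end{lemma}

\begin{proof}
Put $g=\nabla f(x)$. For $0\le t\le h$, RLG gives
\[
\frac{d}{dt}f(x-tg)=-\ip{\nabla f(x-tg)}{g}\le-(1-Rt)\|g\|^2,
\]
and integration gives \eqref{descent}. Taking $h=1/R$ and using $f\ge0$ gives the left half of \eqref{size}. That half says that $\|\nabla\sqrt f\|\le\sqrt{R/2}$ outside $\cX^*$. The segment from $x_\prj$ to $x$ meets $\cX^*$ only at $x_\prj$, so the mean value theorem yields $\sqrt{f(x)}\le\sqrt{R/2}\;r(x)$.
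\end{proof}

\begin{lemma}\label{lem:chain}
Let $f\in\cL_R$ and $0<h\le1/R$. For every $x\in\RR^n$,
\begin{equation}\label{key}
r(x^+)^2\;\le\;r(x)^2-h\,s(x)\;\le\;r(x)\,r(x^+).
\end{equation}
The right inequality holds for every $h>0$ and without RLG.
\end{lemma}

\begin{proof}
Put $g=\nabla f(x)$, $p=x_\prj$ and $q=(x^+)_\prj$. By \eqref{size}, applied first at $p+hg$ and then at $x$,
\[
f(p+hg)\le\frac R2h^2\|g\|^2\le\frac1{2R}\|g\|^2\le f(x).
\]
Convexity therefore gives $\ip{g}{x^+-p}=\ip{g}{x-(p+hg)}\ge0$. Hence
\[
r(x^+)^2\le\|x^+-p\|^2\le\ip{x-p}{x^+-p}\le\ip{x-p}{x^+-q}\le r(x)\,r(x^+).
\]
The second step adds $h\ip{g}{x^+-p}$, the third is \eqref{proj}, and the fourth is the Cauchy--Schwarz inequality. Only the second step uses RLG or the bound on $h$. The middle term equals $r(x)^2-h\,s(x)$.
\end{proof}

\subsection{Examples}
The examples are not needed for the proofs.

\begin{example}[The upper bound in \eqref{size} needs an argument]\label{ex:gap}
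The proofs of Theorems 5 and 7 in \cite{ZY} obtain this bound by applying to the pair $(x,x_\prj)$ an estimate proved only for pairs on a common RLG segment. Such a segment need not exist. Take $f(x)=\frac12x_1^2+x_2^2$ and $R=2$. The segments join $z$ to $(z_1/2,0)$, and none contains both $(1,0)$ and the minimizer $(0,0)$. Lemma \ref{lem:size} shows that the bound is nevertheless valid throughout $\cL_R$.
\end{example}

\begin{example}[Equality on the right of \eqref{key}]\label{ex:sharp}
Let $f(x)=\frac\nu2\|x\|^2$ and $0<h<1/\nu$. Then $s(x)=\nu\,r(x)^2$ and $r(x^+)=(1-h\nu)\,r(x)$.
\end{example}

\section{Main results}\label{sec:main}
We measure progress by $\Delta_k=f(x^{(k)})-f^*=f(x^{(k)})$ and $r_k=r(x^{(k)})$. Table \ref{tab} locates each statement of \cite{ZY}. As in that paper, the iteration counts suppress the dependence on the starting point and treat $hR$ as a fixed number.

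\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}\hline
method & class & iterations to $\Delta_k<\epsilon$ & in \cite{ZY} & here\\\hline
ordinary & $\cL_R$ & $O(R/\epsilon)$ & Theorem 4 & Theorem \ref{thm:sub}\\
ordinary & $\cR_{R,\nu}$ & $O(\frac R\nu\log\frac1\epsilon)$, with converse & Theorems 5, 6 & Theorem \ref{thm:lin}\\
accelerated & $\cL_R$ & $O(\sqrt{R/\epsilon})$ & Theorem 7 & Theorem \ref{thm:acc}\\
restarted & $\cR_{R,\nu}$ & $O(\sqrt{R/\nu}\log\frac1\epsilon)$ & Theorem 8 & Theorem \ref{thm:restart}\\\hline
\end{tabular}
\caption{The results of Zhang and Yin and where they are proved here}\label{tab}
\end{table}

\subsection{Ordinary gradient descent}

\begin{theorem}[Sublinear convergence]\label{thm:sub}
If $f\in\cL_R$ and $0<h\le1/R$, then the iterates \eqref{gd} satisfy
\[
\Delta_k\le\frac{r_0^2}{h(k+1)}\qquad(k\ge0).
\]
\end{theorem}

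\begin{proof}
Convexity gives $s\ge f$, so $h\Delta_j\le r_j^2-r_{j+1}^2$ by \eqref{key}. Sum over $0\le j\le k$, noting that $\Delta_j\ge\Delta_k$ by \eqref{descent}.
\end{proof}

\begin{theorem}[Linear convergence and its converse]\label{thm:lin}
If $f\in\cR_{R,\nu}$ and $0<h\le1/R$, then $\nu\le R$, and the iterates \eqref{gd} satisfy
\begin{equation}\label{linear}
r_{k+1}\le(1-h\nu)^{1/2}\,r_k,\qquad
\Delta_k\le\frac R2\,r_0^2\,(1-h\nu)^k\qquad(k\ge0).
\end{equation}

Conversely, let $f$ be any function as in \eqref{opt}, let $h>0$, and let $0<\delta<1$. If $r_1^2\le(1-\delta)r_0^2$ for every starting point, then $f$ is RSC$(\nu)$ with
\[
\nu=\frac{1-\sqrt{1-\delta}}{h}\ \ge\ \frac{\delta}{2h}.
\]
\end{theorem}

\begin{proof}
Inserting $s\ge\nu r^2$ in the left half of \eqref{key} gives $r(x^+)^2\le(1-h\nu)\,r(x)^2$. With $h=1/R$ and $x\notin\cX^*$, this forces $\nu\le R$. It also gives the first bound in \eqref{linear}, and the second follows from \eqref{size}.

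For the converse, inserting $r(x^+)\le\sqrt{1-\delta}\;r(x)$ in the right half of \eqref{key} gives $h\,s(x)\ge(1-\sqrt{1-\delta})\,r(x)^2$.
\end{proof}

The choice $h=1/(2R)$ gives the bounds of \cite[Theorem 5]{ZY}. The choice $R=L$, $h=1/L$ gives those of \cite[Theorem 6]{ZY}. The converse in \cite{ZY} is the case of a unique minimizer, with the constant $\delta/(2h)$. Example \ref{ex:sharp} shows that our constant cannot be increased.

\subsection{Accelerated gradient descent}
Let $t_{-1}=0$ and $t_k=\frac12+\sqrt{t_{k-1}^2+\frac14}$ for $k\ge0$. Then $t_0=1$, $t_k(t_k-1)=t_{k-1}^2$, and $t_k\ge t_{k-1}+\frac12$. In particular $t_k\ge(k+2)/2$ for $k\ge0$. Nesterov's method starts from $x^{(0)}=y^{(0)}$ and sets
\begin{equation}\label{agd}
x^{(k+1)}=y^{(k)}-\frac1R\nabla f(y^{(k)}),\qquad
y^{(k+1)}=x^{(k+1)}+\frac{t_k-1}{t_{k+1}}\bigl(x^{(k+1)}-x^{(k)}\bigr).
\end{equation}
This is Algorithm 2 of \cite{ZY} with $\theta_k=1/t_k$. Since $t_0=1$, the convention $x^{(0)}=y^{(0)}$ has no effect on later iterates.

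\begin{theorem}[Accelerated sublinear convergence]\label{thm:acc}
If $f\in\cL_R$, then the iterates \eqref{agd} satisfy
\[
\Delta_k\le\frac{\min\{2R\,r_0^2,\ 4R\,r_1^2\}}{(k+1)^2}\qquad(k\ge1).
\]
\end{theorem}

The bound in terms of $r_1$ is the one stated in \cite{ZY}. The potential below is that of \cite{N83,BT,T}; see also \cite{BG}. It needs nothing from smoothness beyond descent along the step, a point also made in \cite{M}.

\begin{proof}
Fix $p\in\cX^*$, and put $g=\nabla f(y^{(k)})$ and $v^{(k)}=x^{(k)}+t_k(y^{(k)}-x^{(k)})$. By \eqref{agd},
\[
v^{(k+1)}=x^{(k)}+t_k\bigl(x^{(k+1)}-x^{(k)}\bigr)=v^{(k)}-\frac{t_k}{R}\,g.
\]
By convexity and $t_k\ge1$,
\[
\ip{g}{v^{(k)}-p}=\ip{g}{y^{(k)}-p}+(t_k-1)\ip{g}{y^{(k)}-x^{(k)}}
\ge t_kf(y^{(k)})-(t_k-1)\Delta_k.
\]
These two relations and \eqref{descent} at $y^{(k)}$ give
\[
\frac R2\|v^{(k)}-p\|^2-\frac R2\|v^{(k+1)}-p\|^2
=t_k\ip{g}{v^{(k)}-p}-\frac{t_k^2}{2R}\|g\|^2
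\ge t_k^2\Delta_{k+1}-t_{k-1}^2\Delta_k.
\]
Thus $E_k=t_{k-1}^2\Delta_k+\frac R2\|v^{(k)}-p\|^2$ is nonincreasing, and $\frac14(k+1)^2\Delta_k\le E_1\le E_0$ for $k\ge1$. Note that $v^{(0)}=x^{(0)}$ and $v^{(1)}=x^{(1)}$. For $p=x^{(0)}_\prj$ we get $E_0=\frac R2r_0^2$. For $p=x^{(1)}_\prj$ we get $E_1=\Delta_1+\frac R2r_1^2\le R\,r_1^2$ by \eqref{size}.
\end{proof}

The restarted method, Algorithm 3 of \cite{ZY}, follows an idea of Nesterov \cite{N13}. It works in cycles. Each cycle runs \eqref{agd} afresh for $K$ iterations, starting from the last point $x^{(K)}$ of the previous cycle.

\begin{theorem}[Accelerated linear convergence]\label{thm:restart}
Let $f\in\cR_{R,\nu}$, and let $K$ be $\sqrt{8eR/\nu}$ rounded up or down. After $j$ cycles the objective error is at most $e^{-j}\Delta_0$. Accuracy $\epsilon$ is therefore reached in $O(\sqrt{R/\nu}\log\frac1\epsilon)$ iterations.
\end{theorem}

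\begin{proof}
Let $x$ be the starting point of a cycle and let $m=(x+x_\prj)/2$. By \eqref{proj} we have $m_\prj=x_\prj$, so $x-m=m-m_\prj$. Convexity and RSI give
\[
f(x)\ge f(m)+\ip{\nabla f(m)}{x-m}\ge s(m)\ge\frac\nu4\,r(x)^2.
\]
By Theorem \ref{thm:acc}, the cycle ends with objective error at most
\[
\frac{2R\,r(x)^2}{(K+1)^2}\le\frac{8R}{\nu(K+1)^2}\,f(x)\le\frac{f(x)}{e}.
\]
Finally, $\nu\le R$ ensures that $K\ge1$ and $K=O(\sqrt{R/\nu})$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Restricted smoothness enters the proofs only through the descent inequality \eqref{descent}. After that, sufficiency and necessity of the secant inequality are the two halves of \eqref{key}.

Lemma \ref{lem:chain} also uses little convexity. It needs $\cX^*$ to be convex, and it needs $f(z)\le f(x)$ to imply $\ip{\nabla f(x)}{x-z}\ge0$. Both hold whenever the sublevel sets of $f$ are convex, and Lemma \ref{lem:size} needs nothing further. Theorem \ref{thm:lin} therefore holds with the same proof for differentiable quasiconvex functions, with RSI in place of RSC.

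\end{document}
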